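# Kernel Score Matching Raises Mixture Weights to a Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The score matching loss is essentially blind to the weights of well-separated mixture components, yet a regularized fit must return some weights. We determine them for kernel exponential families with a Gaussian kernel and Gaussian components. Components of equal shape with true weights $\pi_i$ receive weights proportional to $\pi_i^\gamma$, up to an explicit log-periodic correction in the spherical case. The exponent has a closed form. For narrow kernels in dimension $D$, it tends to $D/(D+2)$ under the RKHS penalty and to $1$ under the coefficient penalty of the "lite" estimator. The lite estimator thus nearly recovers the weights with no samples between the modes. Among components of different widths, the narrowest asymptotically takes all of the mass, even while the score is estimated at a nearly parametric rate.

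## 1 Introduction

Score matching (Hyvärinen, 2005) fits an unnormalized density through the gradient of its logarithm. When the data form separated clusters, a different constant can be added to the log-density on each cluster without changing the loss. The weights of the clusters are then decided by the regularizer.

Wenliang et al. (2019) met this issue in their study of deep kernel exponential families. Their Figure 1 shows a fixed Gaussian kernel overweighting the narrower of two components. Their Proposition 4 shows that a fully separated component of weight $\pi_i$ is fit as if alone, with the ridge parameter divided by $\pi_i$. Their Appendix C.1 approximates the resulting weights for a very wide kernel, strong regularization and one inducing point per component. They leave other settings open.

We ask **which weights the estimator returns when it fits every component well**. One might expect the factor $1/\pi_i$ to stop mattering as the regularization vanishes. It does not, because the height of a fitted component grows like the logarithm of the inverse regularization. Dividing the regularization by $\pi_i$ therefore shifts the height by a multiple of $\log\pi_i$.

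A rough picture suggests the multiple. The fit follows the log-density on the region where the density exceeds a level set by the penalty, and vanishes far outside it. The RKHS penalty chooses the free constant so that the fit averages to zero over this region. The coefficient penalty, with inducing points drawn from the data, makes it average to zero over the rim. The mean of $\|x\|^2$ over a ball is $D/(D+2)$ times its value on the rim.

This picture is accurate only for narrow kernels. We treat every fixed bandwidth through an exact reduction to a birth–death chain.

## 2 Background

**Score matching.** Given independent samples $x_1,\dots,x_N$ from a density $p_0$ on $\mathbb R^D$, the loss of an unnormalized log-density $f$ is
$$\hat J(f)=\frac1N\sum_{n=1}^N\Big[\Delta f(x_n)+\tfrac12\|\nabla f(x_n)\|^2\Big].$$

**Kernel exponential families.** Let $k(x,y)=\exp(-\|x-y\|^2/2\sigma^2)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and write $k_x=k(x,\cdot)$. We study two estimators.

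- The *full* estimator (Sriperumbudur et al., 2017) minimizes $\hat J(f)+\frac{\lambda_{\mathcal H}}2\|f\|_{\mathcal H}^2$ over $\mathcal H$. For it, set $\varepsilon=\lambda_{\mathcal H}$, $M=N$ and $\beta=0$.
- The *lite* estimator (Strathmann et al., 2015; Wenliang et al., 2019) minimizes $\hat J(f)+\frac{\lambda_\alpha}2\|\alpha\|^2$ over $f=\sum_{m=1}^M\alpha_mk_{x_m}$, where $M\le N$. For it, set $\varepsilon=\sqrt{\lambda_\alpha/M}$ and $\beta=1$.

In both cases, let $L=\log(1/\varepsilon)$ and $\nu=1/(1+\beta)$. We use a uniform base measure on a set $\Omega$, so the minimizer $\hat f$ gives the density $\hat p\propto e^{\hat f}\mathbf 1_\Omega$.

## 3 Fitting Separated Mixtures

Let $p_0=\sum_{i=1}^I\pi_ip_i$ with $p_i=\mathcal N(\mu_i,\Sigma_i)$. The quantities $D$, $\sigma$, $\pi_i>0$ and $\Sigma_i\succ0$ are fixed, while $\mu_i,\Omega,M,\varepsilon$ may vary with $N$. **For the lite estimator we assume spherical components**, $\Sigma_i=s_i^2\mathbf I$. We make two further assumptions as $N\to\infty$.

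**(A1)** $\varepsilon\to0$ and $M\varepsilon/L^K\to\infty$, where $K$ is a large enough constant depending only on $D$.

**(A2)** $\Omega$ contains disjoint balls $B(\mu_i,r_N)$ with $r_N^2/\log N\to\infty$, and $\operatorname{vol}\Omega=O(\varepsilon^{-1/3})$.

Assumption (A1) includes the lite estimator with any fixed $\lambda_\alpha>0$ and $M\to\infty$. Under (A2), with probability tending to one, no sample falls between the balls. The volume bound keeps the empty part of $\Omega$ from absorbing the mass.

For a covariance with eigenvalues $s_1^2,\dots,s_D^2$, put $t_d=2\operatorname{arsinh}(\sigma/2s_d)$, written $t$ in the spherical case. Define the exponent
$$\gamma=\frac1{D+2}\sum_{d=1}^D\frac{\sinh t_d}{t_d}\quad\text{(full)},\qquad\qquad\gamma=\frac{\sinh t}{t}\quad\text{(lite)},\tag{1}$$
and let $\gamma_i$ be its value for $\Sigma_i$.

**Proposition 1.** *Under (A1) and (A2), there are deterministic weights $w_i$, depending on $N$, such that $\mathrm{TV}(\hat p,\sum_iw_ip_i)\to0$ in probability, and*
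$$\log\frac{w_i}{w_{i'}}=(\gamma_i-\gamma_{i'})(L+\nu\log L)+O(1).$$
*Moreover, $\mathbb E_{p_0}\|\nabla\hat f-\nabla\log p_0\|^2=O_P(\varepsilon L^K)$.*

(Proofs are in the supplementary material.)

The exponent decreases strictly in each $s_d$. So if one spherical component is narrower than the rest, its fitted weight tends to one, however small its true weight is. This holds even for $M=N$ and $\varepsilon=(\log N)^{K+1}/N$, where the squared error of the score is $1/N$ up to logarithms.

### 3.1 Behavior on Components of Equal Shape

When the covariances agree, the $O(1)$ term decides the weights. Define the $2t$-periodic function
$$R(x)=2\pi\nu\sum_{n\ge1}\frac{\sin(\pi nx/t)}{\sinh(\pi^2\nu n/t)}.\tag{2}$$

**Proposition 2.** *In Proposition 1, suppose $\Sigma_i$ and $\Sigma_{i'}$ have the same eigenvalues.*

*(a) For the full estimator, if some ratio $t_d/t_{d'}$ is irrational, then*
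$$w_i/w_{i'}\to(\pi_i/\pi_{i'})^\gamma.$$

*(b) For either estimator, if both covariances equal $s^2\mathbf I$, then*
$$\log\frac{w_i}{w_{i'}}=\gamma\Big[\log\frac{\pi_i}{\pi_{i'}}+R(x+\log\pi_i)-R(x+\log\pi_{i'})\Big]+o(1),$$
*where $x=L+\nu\log L+\mathrm{const}$, with a constant depending only on $D,\sigma,s,\beta$.*

For $D\ge2$, part (a) covers almost every covariance. In part (b) the weights generally oscillate forever as $\varepsilon\to0$, but the amplitude is exponentially small for narrow kernels.

For example, take true weights $0.9$ and $0.1$ with $\sigma=s/2$, so that $|R|<3\cdot10^{-4}$. Part (b) gives:

| Estimator | $\gamma$ | Fitted weights |
|---|---|---|
| Full, $D=1$ | 0.35 | 0.68, 0.32 |
| Full, $D=2$ | 0.52 | 0.76, 0.24 |
| Lite, any $D$ | 1.04 | 0.91, 0.09 |

Since $t\le\sigma/s$, the lite exponent is $1+O(\sigma^2/s^2)$. Hence, if all covariances equal $s^2\mathbf I$ and $\sigma\le s$, the lite estimator satisfies
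$$\mathrm{TV}(\hat p,p_0)\le C\sigma^2/s^2+o_P(1),$$
where $C$ depends only on the $\pi_i$. The bound does not deteriorate as the components move apart, and the estimator uses no clustering or added noise.

### 3.2 Location-Dependent Bandwidths

A deep kernel can give each component its own length scale. We idealize this as follows. Let all components be spherical, and split $\Omega$ into cells $\Omega_i\supset B(\mu_i,r_N)$. Let the kernel vanish across cells and be Gaussian with bandwidth $\sigma_i=cs_i$ within $\Omega_i$. All components then share $t$, $\gamma$ and $R$.

**Proposition 3.** *For this kernel, under (A1) and (A2), $\mathrm{TV}(\hat p,\sum_iw_ip_i)\to0$ in probability, where*
$$w_i\propto s_i^D\,(\pi_is_i^{-2\nu})^\gamma\exp\!\big\{\gamma R\big(x+\log(\pi_is_i^{-2\nu})\big)\big\},\qquad x=L+\nu\log L+\mathrm{const}.$$

Adapting the bandwidth therefore prevents the collapse in Proposition 1. For the lite estimator, the weights approach $w_i\propto\pi_is_i^{D-1}$ as $c\to0$. They are correct in one dimension, but favor broad components in higher dimensions.

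### 3.3 Previous Work on Mixture Weights

The closest result is the calculation of Wenliang et al. (2019) described in Section 1. The insensitivity of the loss was also studied by Arbel and Gretton (2018), Wenliang and Kanagawa (2020), and Zhang et al. (2022), who repair it by mixing in a background density. Koehler et al. (2023) tie the inefficiency of score matching in finite-dimensional families to isoperimetry.

Lütke Schwienhorst et al. (2026) and Dennehy et al. (2026) show that losses using a range of noise levels can recover weights. The latter also prove a lower bound for estimators that see only a noisy score oracle. It does not apply here, since our estimators see the samples. These works analyze the loss or replace it. To our knowledge, the weights selected by vanishing regularization have not been determined before.

We borrow several tools. The Hermite expansion of the Gaussian kernel is classical (Rasmussen and Williams, 2006, §4.3). The view of a coefficient penalty as squaring the kernel operator appears in Sun and Wu (2011). Appendix D adapts the effective-dimension method of Caponnetto and De Vito (2007). The product $\Theta$ in Appendix B is a variant of a $q$-Bessel generating function (Koornwinder and Swarttouw, 1992). Oscillations like (2) are familiar from harmonic sums (Flajolet et al., 1995).

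## 4 Discussion

A regularized score matching estimator can be sensitive to weights that its loss ignores. Two standard penalties that both estimate the score well give different densities, and the lite penalty can give nearly correct weights.

The results are asymptotic in fixed dimension. They assume Gaussian components, a flat base measure, no curvature penalty, and inducing points that are not optimized. We have not treated the lite estimator on non-spherical components, the range $\varepsilon\asymp1/M$, or kernels produced by actual training.

---

# Supplementary material

We rescale so that $\sigma=1$, which replaces $\varepsilon$ by $\sigma^{2\nu}\varepsilon$. Positive constants $C,c$ do not depend on $N,M,\varepsilon$ or the means. We write $A\lesssim B$ if $A\le CL^{C_D}B$, where $C_D$ depends only on $D$ (and not on $K$). For random $A$, the factor $C$ is replaced by $O_P(1)$.

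Appendices A–C concern one component $p_i$, centered and written in its principal axes.

## A One component is a birth–death chain

In each coordinate, put
$$\rho=e^{-t},\qquad\theta=2t,\qquad\tau=2\sinh t,\qquad b^2=\frac{1-\rho}{1+\rho},$$
so that $\tau b^2=s^{-2}$. By Mehler's formula, the functions
$$\psi_n(x)=(1-\rho^2)^{1/4}\rho^{n/2}(n!)^{-1/2}\mathrm{He}_n(\sqrt\tau x)\,e^{-(1-\rho)x^2/2}$$
form an orthonormal basis of the one-dimensional RKHS. They are also orthogonal under $\mathcal N(0,s^2)$, with $\mathbb E\psi_n^2=a_n:=(1-\rho)\rho^n$. The Hermite recurrences give
$$\psi_n'=b\big(\sqrt n\,\psi_{n-1}-\sqrt{n+1}\,\psi_{n+1}\big).\tag{3}$$

Let $m_j=\binom{2j}j4^{-j}$ and $P_j=(m_j/b)^{1/2}\psi_{2j}$. The generating function of the even Hermite polynomials gives
$$\sum_jz^jP_j(x)=\sqrt{\frac{1+\rho}{1+\rho z}}\exp\Big(\frac{(1-\rho)(z-1)x^2}{2(1+\rho z)}\Big),\qquad|z|<e^{\theta/2}.\tag{4}$$

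In $D$ dimensions, $\psi_n,a_n,m_j,P_j$ denote products over coordinates, $\theta$ and $\tau$ are vectors, and $|j|=\sum_dj_d$. Put $F_j=-\tau\cdot j$. Evaluating (4) and its derivative at $z=1$ gives
$$\sum_jP_j=1,\qquad\sum_jF_jP_j(x)=c_\Sigma-\tfrac12x^\top\Sigma_i^{-1}x,\qquad c_\Sigma=\tfrac12\sum_d(1-\rho_d).\tag{5}$$
Since $a_n$ decays geometrically, these series and their gradients also converge in $L^2(p_i)$.

Define the *population fit* $f=\sum_nf_n\psi_n$ as the minimizer of
$$\pi_i\mathbb E_{p_i}\|\nabla f-\nabla\log p_i\|^2+\varepsilon\sum_n\Big(\frac{\varepsilon}{\pi_ia_n}\Big)^\beta f_n^2,\tag{6}$$
and let $v=\sum_n(\varepsilon/\pi_ia_n)^\beta f_n\psi_n$. For $X\sim p_i$, put
$$G_i=\mathbb E\sum_d\partial_dk_X\otimes\partial_dk_X,\qquad T_i=\mathbb E\,k_X\otimes k_X,\qquad\zeta_i=\mathbb E\Delta k_X,$$
with derivatives taken in $X$. Then $T_i\psi_n=a_n\psi_n$. Stationarity and integration by parts give
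$$\pi_i(G_if+\zeta_i)+\varepsilon v=0,\qquad v=f\ \text{(full)},\qquad\pi_iT_iv=\varepsilon f\ \text{(lite)}.\tag{7}$$

The minimizer is unique, hence even in each coordinate, so $f=\sum_jg_jP_j$. By (3), the coefficient of $\psi_{2j+e_d}$ in $\partial_df$ is
$$b_d\Big(\frac{(2j_d+1)m_j}{b_1\cdots b_D}\Big)^{1/2}(g_{j+e_d}-g_j).$$
Let $\ell$ be the large solution of $\ell e^{-\ell/\nu}=(\varepsilon/\pi_ia_0)^{1/\nu}$, so that
$$\ell=L+\nu\log L+\log(\pi_ia_0)+o(1).\tag{8}$$
Put $u_j=\theta\cdot j-\ell$, $\eta=\ell e^{-\ell}$, $\kappa_j=\eta e^{\beta u_j}$ and $A_d=2\rho_db_d^2$. By (5), the objective (6) is a constant multiple of
$$\sum_jm_j\Big[\sum_dA_d(j_d+\tfrac12)e^{-\theta\cdot j}(g_{j+e_d}-g_j+\tau_d)^2+\kappa_jg_j^2\Big].\tag{9}$$
The trial sequence $F_j\mathbf 1\{u_j<0\}$ shows that
$$\mathbb E_{p_i}\|\nabla f-\nabla\log p_i\|^2\lesssim\varepsilon.\tag{10}$$

Now consider the Markov chain on $\mathbb N_0^D$ that jumps

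- from $j$ to $j+e_d$ at rate $A_d(j_d+\frac12)e^{-\theta\cdot j}$;
- from $j$ to $j-e_d$ at rate $A_dj_de^{\theta_d-\theta\cdot j}$.

It is reversible with respect to $m$. Let $-\mathcal L$ be its generator and $r_j$ its total jump rate at $j$. Stationarity in (9) reads
$$\mathcal L(g-F)+\kappa g=0.\tag{11}$$
We call $h=h(\ell)=g_0$ the *height* of the component.

## B Finding the height

Start the chain at $j$ and kill it at rate $\kappa$. Let $\varphi_j$ be the probability that it reaches $0$ before being killed. Then $\varphi_0=1$, and $(\mathcal L+\kappa)\varphi=0$ away from $0$.

**Lemma 4.** *For large $\ell$, we have $\|g\|_\infty\le C\ell$ and*
$$\begin{aligned}\varphi_j+|g_j|/\ell&\le C(1+u_j)e^{-(1+\beta)u_j}&&\text{if }u_j\ge0,\\1-\varphi_j+|g_j-F_j-h|/\ell&\le Ce^{u_j/2}&&\text{if }u_j<0.\end{aligned}$$

*Proof.* For $u_j\ge0$, we have $r_j/\kappa_j\le C(1+u_j)e^{-(1+\beta)u_j}$. Since $\sum m_jg_j^2<\infty$, the sequence $g$ grows at most polynomially. Equation (11) then shows that it is bounded, and that
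$$|g_j|\le(r_j/\kappa_j)(2\|g\|_\infty+C).\tag{12}$$
Thus $|g_j|\le\frac12\|g\|_\infty+C$ when $u_j\ge C_1$, for a large constant $C_1$.

On the finite set $\{u_j<C_1\}$, (11) makes $(g-F)_j$ a convex combination of its neighbors and of $\tau\cdot j=O(\ell)$, with positive weight on the latter. The maximum principle gives $\|g\|_\infty\le\frac12\|g\|_\infty+C\ell$. The bounds for $u_j\ge0$ follow from (12) and $\varphi_j\le r_j/\kappa_j$.

For $u_j<0$ we construct a barrier. With $V_j=e^{u_j/2}$,
$$\mathcal LV_j=V_je^{-\theta\cdot j}\sum_dA_d(e^{\theta_d/2}-1)\big[(e^{\theta_d/2}-1)j_d-\tfrac12\big].$$
Outside a fixed finite set $\mathcal K\supset\{\theta\cdot j\le2\}$, this is at least $c\,(\theta\cdot j)e^{-\theta\cdot j/2}e^{-\ell/2}$, which is at least $c\eta$ when $u_j<0$. On $\mathcal K$ it is at least $-Ce^{-\ell/2}$.

Let $U_j$ be the expected time that the unkilled chain spends in $\mathcal K$ before hitting $0$. It is bounded, does not depend on $\ell$, and satisfies $\mathcal LU=\mathbf 1_{\mathcal K}$ away from $0$. For large $C_2$, the function $V'=V+C_2e^{-\ell/2}U$ therefore satisfies $V\le V'\le CV$, and $\mathcal LV'\ge c\eta$ on $\{j\ne0:u_j<0\}$.

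Each of $y=1-\varphi$ and $y=(g-F-h)/\ell$ vanishes at $0$, satisfies $|\mathcal Ly|\le C\eta$ on this set, and is $O(1)$ on its outer boundary, where $V'\ge1$. The maximum principle gives $|y|\le CV'$. ∎

**Lemma 5.** *We have $h(\ell)=\gamma\ell+O(1)$. In addition:*

*(a) For the full estimator, $h$ is Lipschitz for large $\ell$, and $h(\ell+\theta_d)-h(\ell)\to\gamma\theta_d$ for each $d$.*

*(b) In the spherical case there is a constant $x_0$ such that, uniformly for bounded $\omega$,*
$$h(\ell+\omega)-h(\ell)=\gamma\big[\omega+R(\ell+x_0+\omega)-R(\ell+x_0)\big]+o(1).$$

*Proof.* **A formula for $h$.** The rates decay exponentially, so we may sum by parts. Summing $(\mathcal L+\kappa)\varphi$ against $m$ shows that its value at $0$ is $\sum_jm_j\kappa_j\varphi_j$. Pairing $\varphi$ with $(\mathcal L+\kappa)(g-F)=-\kappa F$ then gives
$$h=S_1/S_0,\qquad S_p=\sum_jm_j(\tau\cdot j)^pe^{\beta u_j}\varphi_j.\tag{13}$$

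**The profile near the cutoff.** Suppose $\ell\to\infty$, $j/\ell\to\xi\in(0,\infty)^D$ and $u_j\to u$. Every subsequential limit $\Psi(n)$ of $\varphi_{j+n}$, for $n\in\mathbb Z^D$, solves
$$\sum_dA_d\xi_d\Big[\Psi(n+e_d)-\Psi(n)+e^{\theta_d}\big(\Psi(n-e_d)-\Psi(n)\big)\Big]=e^{(u+\theta\cdot n)/\nu}\Psi(n).\tag{14}$$
By Lemma 4, $\Psi$ tends uniformly to $1$ as $\theta\cdot n\to-\infty$ and to $0$ as $\theta\cdot n\to\infty$.

There is only one bounded solution with these limits. Indeed, a nonzero difference $y$ of two solutions has $|y|\le\frac12\|y\|_\infty$ outside some slab $|\theta\cdot n|\le C$. Inside the slab, (14) gives $|y|\le(1-c)\|y\|_\infty$, a contradiction. Hence $\varphi_j$ converges to a limit that depends only on $(\xi,u)$.

**The full estimator.** Let $W_p(x)=\sum_{\theta\cdot j<x}m_j(\tau\cdot j)^p$ and $D_p=D/2+p$, for $p=0,1$. In one dimension, $\sum_{j<n}m_j=2nm_n$. So $m_n$ is the integral of $(\pi\xi)^{-1/2}$ between $\pi n^2m_n^2$ and $\pi(n+1)^2m_{n+1}^2$, and both endpoints are $n+O(1)$. Comparison with a Dirichlet integral gives
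$$W_p(x)=c_px^{D_p}(1+O(1/x)),\qquad\frac{c_1}{c_0}=\frac1{D+2}\sum_d\frac{\tau_d}{\theta_d}=\gamma.$$
A slab of bounded width at level $x$ thus contributes $O(x^{D_p-1})$. Lemma 4 gives $S_p=W_p(\ell)+O(\ell^{D_p-1})$, and so $h=\gamma\ell+O(1)$.

Here $\varphi_j=\mathbb E_je^{-\eta H}$, where $H$ is the hitting time of $0$. Since $ye^{-y}\le\min(1-e^{-y},e^{-y/2})$,
$$|\partial_\ell\varphi_j|\le\min(1-\varphi_j,\,2r_j/\eta)\le Ce^{-|u_j|/2}.$$
Hence $\partial_\ell S_p=O(\ell^{D_p-1})$, and $h$ is Lipschitz.

For small $\delta$, the part of a slab where some $j_d\le\delta x$ contributes $O(\sqrt\delta\,x^{D_p-1})$. This is because another coordinate has order $x$ and is determined up to $O(1)$ by the rest. (For $D=1$ this part is empty.)

Away from these edges, a slab of width $\theta_d$ has one point on each line in direction $d$. Since $m_n\sim(\pi n)^{-1/2}$, its contribution is a Riemann sum in the other coordinates. Therefore $[W_p(x+\theta_d)-W_p(x)]/x^{D_p-1}$ converges. Summing over slabs identifies the limit as $c_pD_p\theta_d$.

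Next put $y_j(\ell)=\varphi_j-\mathbf 1\{u_j<0\}$, so that $S_p-W_p=\sum_jm_j(\tau\cdot j)^py_j$. Up to an arbitrarily small multiple of $\ell^{D_p-1}$, this sum is carried by indices with bounded $u_j$ and $\min_dj_d\ge\delta\ell$. On these indices, uniqueness of the profile gives $y_{j+e_d}(\ell+\theta_d)-y_j(\ell)\to0$ uniformly. The shift also changes $m_j(\tau\cdot j)^p$ by a factor $1+o(1)$. Consequently
$$\frac{S_p(\ell+\theta_d)}{S_p(\ell)}=1+\frac{D_p\theta_d+o(1)}\ell.$$
Since $D_1-D_0=1$ and $h\sim\gamma\ell$, part (a) follows.

**The spherical profile.** Now $\theta,\tau,A$ are scalars. The level $n=|j|$ is itself a Markov chain, so $\varphi_j$ depends only on $n$. Put $q=e^{-\theta}$, $Q=q^{1/\nu}$ and $Y_n=(\theta/A)e^{(\theta n-\ell)/\nu}$. Since $\sum_d\xi_d=1/\theta$, equation (14) becomes
$$\Phi(Y/Q)-\Phi(Y)+q^{-1}\big(\Phi(QY)-\Phi(Y)\big)=Y\Phi(Y).\tag{15}$$

With $(z;Q)_\infty=\prod_{l\ge0}(1-zQ^l)$, expand
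$$\Theta(z)=z^{-\nu}\frac{(Q/z;Q)_\infty\,(q;Q)_\infty}{(qz;Q)_\infty\,(Q;Q)_\infty}=\sum_{l\in\mathbb Z-\nu}\Theta_lz^l,\qquad0<z<1/q.$$
The coefficients decay exponentially in both directions. We have $\Theta(1)=1$, $\Theta(Q)=0$ and
$$\big(z-1-q^{-1}+(qz)^{-1}\big)\Theta(z)=-\Theta(Qz).$$
Set $\Phi(Y)=\sum_l\Theta_l/(1+YQ^{-l})$. These identities show that both sides of (15) equal $-\sum_lQ^l\Theta_l/(1+YQ^{-l})$. Also $\Phi(0+)=1$ and $\Phi(\infty)=0$. By uniqueness, $\varphi_n=\Phi(Y_n)+o(1)$ whenever $\theta n-\ell$ is bounded.

Define $Z=\sum_{n\in\mathbb Z}[\Phi(Y_ne^{-\omega/\nu})-\Phi(Y_n)]$. After summing over $n$, every term $1/(1+YQ^{-l})$ contributes the same amount, and $\sum_l\Theta_l=1$. So $\partial_\omega Z$ is the $\theta$-periodization of a logistic density of scale $\nu$. That density has Fourier transform $\pi\nu y/\sinh(\pi\nu y)$. Poisson summation and integration in $\omega$ give, for a constant $x_0$,
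$$\theta Z=\omega+R(\ell+x_0+\omega)-R(\ell+x_0).\tag{16}$$

**The spherical increments.** Let $n_*=\lfloor\ell/\theta\rfloor$. The level masses $\bar m_n=\sum_{|j|=n}m_j$ are the coefficients of $(1-z)^{-D/2}$. Thus $\bar m_n/\bar m_{n_*}\to1$ for bounded $n-n_*$, and this ratio is always at most $Ce^{|\theta n-\ell|/4}$. Together with Lemma 4, this justifies dominated convergence below.

For the full estimator, $S_0\sim2n_*\bar m_{n_*}/D$. Replacing $\ell$ by $\ell+\omega$ increases $S_p$ by $(\tau n_*)^p\bar m_{n_*}(Z+o(1))$. Hence $h$ increases by
$$(\tau n_*-h)\frac{D}{2n_*}Z+o(1)=\gamma\theta Z+o(1).$$

For the lite estimator, (13) gives $h=\tau\sum_{n\ge0}J_n$. Here $J_n$ is the mass above $n$ of the probability distribution proportional to $\bar m_ne^{\theta n}\varphi_n$. By Lemma 4, $|J_n-\mathbf 1\{n<n_*\}|\le Ce^{-|\theta n-\ell|/4}$. So $h=\tau n_*+O(1)=\gamma\ell+O(1)$.

Write $y_n=\sqrt{Y_n}$, $\Phi_n=\Phi(Y_n)$ and $S=\sum_{n\in\mathbb Z}y_n\Phi_n>0$. Near $n_*$ we have $J_n=\bar J_n+o(1)$, where $\bar J_n=S^{-1}\sum_{n'>n}y_{n'}\Phi_{n'}$. Dividing (15) by $y_{n'}$ and summing over $n'>n$ gives $\Phi_n-\Phi_{n+1}=Sy_n\bar J_n$. Substituting $\Phi_n=S(\bar J_{n-1}-\bar J_n)/y_n$ yields
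$$\bar J_{n+1}-\bar J_n+q^{-1}(\bar J_{n-1}-\bar J_n)=(Y_n/q)\bar J_n.$$
This is (15) again, so $\bar J_n=\Phi(Y_n/q)$ by uniqueness. The increment of $h$ is therefore $\tau Z+o(1)=\gamma\theta Z+o(1)$, with $x_0$ shifted by a constant. In both cases, (16) proves (b). ∎

## C Shape of the population fit

**Lemma 6.** *We have $\|f\|_{\mathcal H}+\|v\|_{\mathcal H}\lesssim1$. For a small constant $c_*>0$ and any fixed $C_*$, the following hold uniformly as $\varepsilon\to0$:*

1. $|f|+\|\nabla f\|+|v|\le C\varepsilon^{-1}e^{-c\|x\|^2}$ *everywhere;*
2. $f(x)=h+c_\Sigma-\frac12x^\top\Sigma_i^{-1}x+o(1)$ *for* $\|x\|\le c_*\sqrt L$;
3. $f(x)\le h-cL$ *for* $c_*\sqrt L\le\|x\|\le C_*\sqrt L$.

*Proof.* By Lemma 4, the coefficients of $f$ and $v$ along $P_j$ are at most $C\ell^{3/2}\min(1,e^{-u_j/2})$ in size. This gives the norm bound.

*Part 1.* On $|z|=e^{-\theta/4}$, the real part of $(z-1)/(1+\rho z)$ is at most $-c$. Cauchy's estimate in (4) gives $|P_j|+\|\nabla P_j\|\le Ce^{\theta\cdot j/4-c\|x\|^2}$. Summing proves the claim for every series with the coefficient bound above.

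*Part 2.* The circle $|z|=e^{\theta/3}$ gives $|P_j|\le Ce^{-\theta\cdot j/3+C\|x\|^2}$. Lemma 4 gives $|g_j-F_j-h|\le C\ell e^{u_j/4}$ for all $j$. By (5), the error is at most $C\ell e^{-\ell/4+C\|x\|^2}$.

*Part 3.* In one coordinate, put $\bar\jmath=b^2x^2/2$. Let $\chi(\vartheta)$ be (4) at $z=e^{\mathrm i\vartheta}$, multiplied by $e^{-\mathrm i\vartheta\lfloor\bar\jmath\rfloor}$. On $[-\pi,\pi]$ we have $|\chi|\le Ce^{-c\vartheta^2x^2}$. The first derivative of $\log\chi$ is $O(1+|\vartheta|x^2)$, and the next two are $O(1+x^2)$. Fourier inversion, with and without three integrations by parts, gives
$$|P_j(x)|\le\frac C{1+|x|}\Big(1+\frac{|j-\bar\jmath|}{1+|x|}\Big)^{-3}.$$

For $x$ in the annulus, let $\Pi_x$ be the signed measure placing mass $P_j(x)$ at $\theta\cdot(j-\bar\jmath)/\sqrt L$. The last bound shows that $|\Pi_x|$ has bounded mass and first moment. Some coordinate of $x$ has order $\sqrt L$, so an interval of length $\delta$ has $|\Pi_x|$-mass at most $C(\delta+L^{-1/2})$. The same bounds and Lemma 4 give
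$$f(x)=(h-\tau\cdot\bar\jmath)\sum_{u_j<0}P_j(x)+O(\sqrt L).$$

Suppose $x/\sqrt L\to\bar x$. Expanding (4) at $z=1$ shows that the Fourier transform of $\Pi_x$ converges to that of $\mathcal N(0,\frac12\sum_d\theta_d^2b_d^4\bar x_d^2)$. Since $|\Pi_x|$ is bounded and tight, the convergence holds against bounded continuous functions. The interval bound extends it to half-lines.

Every limit point of $\sum_{u_j<0}P_j(x)$ therefore lies in $[0,1]$. As $\tau\cdot\bar\jmath=\frac12x^\top\Sigma_i^{-1}x$, we obtain $f(x)\le(h-\frac12x^\top\Sigma_i^{-1}x)_++o(L)$. The claim follows from $h\sim\gamma L$. ∎

## D From population to finite samples

Let $f^*$ and $v^*$ be the sums over components of $f$ and $v$, each moved to its own mean and axes.

**Lemma 7.** *We have $\|\hat f-f^*\|_\infty\to0$ in probability, and $\mathbb E_{p_0}\|\nabla\hat f-\nabla f^*\|^2\lesssim1/M$.*

*Proof.* Let $G=\sum_i\pi_iG_i$ and $T=\sum_i\pi_iT_i$. Let $\hat G$ and $\hat\zeta$ be the empirical versions of $G$ and $\sum_i\pi_i\zeta_i$. Let $\hat T$ be the empirical version of $T$ on the inducing points. For $S\in\{G,T\}$, define the mutually dual norms
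$$|y|_S=\|(S+\varepsilon)^{1/2}y\|_{\mathcal H},\qquad|y|_{S*}=\|(S+\varepsilon)^{-1/2}y\|_{\mathcal H}.$$

**Moments.** In the basis and axes of component $i$, let $y_{idn}\in\mathcal H$ represent the functional that extracts the $n$th coefficient of the $d$th derivative, multiplied by $\sqrt{\pi_ia_n}$. Then $G=\sum y_{idn}\otimes y_{idn}$, and (3) gives
$$|y_{idn}|_{G*}^2\le\min\big(1,\,C(1+|n|)a_n/\varepsilon\big).$$
A second use of (3) gives $\mathbb E_{p_0}\Delta k_X\otimes\Delta k_X\preceq C\sum(1+|n|)\,y_{idn}\otimes y_{idn}$. Treating $T$ in the same way, with the vectors $\sqrt{\pi_ia_n}\,\psi_n$, we obtain
$$\mathbb E_{p_0}\Big[|k_X|_{T*}^2+\sum_d|\partial_dk_X|_{G*}^2+|\Delta k_X|_{G*}^2\Big]\le CL^{D+1}.\tag{17}$$

Let $\delta$ be the larger of the operator norms of $(S+\varepsilon)^{-1/2}(\hat S-S)(S+\varepsilon)^{-1/2}$ for $S=G,T$. Each summand in (17) is pointwise at most $C/\varepsilon$. The Hilbert–Schmidt second moment therefore gives $\delta\lesssim(M\varepsilon)^{-1/2}$.

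Define the residuals
$$\varrho_1=\hat Gf^*+\hat\zeta+\varepsilon v^*,\qquad\varrho_2=\hat Tv^*-\varepsilon f^*,$$
setting $\varrho_2=0$ instead for the full estimator. By (7), their means consist only of terms that integrate one component's $\nabla f$ or $v$ against another component. By Lemma 6(1) and (A2), these are smaller than every power of $1/N$. Their variances are controlled by (17), since $\|\nabla f^*\|_\infty+\|v^*\|_\infty\lesssim1$. Thus
$$\varrho:=|\varrho_1|_{G*}+|\varrho_2|_{T*}\lesssim M^{-1/2}.$$
These bounds do not require the inducing points to be independent of the data.

Put $y=\hat f-f^*$. It suffices to prove $|y|_G\lesssim\varrho$, because $\|y\|_\infty\le\|y\|_{\mathcal H}\le\varepsilon^{-1/2}|y|_G$ and (A1) then applies. For the full estimator, $(\hat G+\varepsilon)y=-\varrho_1$, so $|y|_G\le\varrho/(1-\delta)$.

**The lite estimator.** Set $\hat v=-(\hat G\hat f+\hat\zeta)/\varepsilon$. Stationarity gives $\alpha_m=\hat v(x_m)/(M\varepsilon)$, so $\hat T\hat v=\varepsilon\hat f$. With $y'=\hat v-v^*$,
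$$\hat Gy+\varepsilon y'=-\varrho_1,\qquad\hat Ty'-\varepsilon y=-\varrho_2.$$
Let $B=|y|_G+|y'|_T$. Pairing these equations with $y$ and $y'$ and adding cancels the cross terms:
$$E^2:=\langle y,\hat Gy\rangle+\langle y',\hat Ty'\rangle\le\varrho B.$$
When $\delta\le1$, the equations also bound both $\varepsilon|y'|_{G*}$ and $\varepsilon|y|_{T*}$ by $\varrho+\sqrt2E$. Lemma 8 below now gives
$$B^2\lesssim E^2+\delta B^2+\varrho^2\le\varrho B+\delta B^2+\varrho^2.$$
For large $K$, (A1) lets us absorb the term $\delta B^2$. Hence $B\lesssim\varrho$. ∎

**Lemma 8.** *For every $y\in\mathcal H$,*
$$|y|_T^2\lesssim\langle y,Ty\rangle+\varepsilon^2|y|_{G*}^2,\qquad|y|_G^2\lesssim\langle y,Gy\rangle+\varepsilon^2|y|_{T*}^2.$$

*Proof.* Equation (3) and the bound $(1+|n|)a_n\le CL(a_n+\varepsilon)$ give $|y|_G\lesssim|y|_T$. So $\varepsilon\|y\|_{\mathcal H}^2\le\varepsilon|y|_{G*}|y|_G\lesssim\varepsilon|y|_{G*}|y|_T$, which implies the first inequality.

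Call the right side of the second inequality $B^2$, and let $\bar y_i=\mathbb E_{p_i}y$. The Gaussian Poincaré inequality gives $\operatorname{Var}_{p_i}y\le CB^2$.

For component $i$, choose $P=P_j$ with $u_j=O(1)$. Both $a_{2j}$ and $\mathbb E_{p_i}P^2$ equal $\varepsilon$ up to powers of $L$, and $\mathbb E_{p_i}P=\mathbb E_{p_i}P^2$ by (5). The decay bound of Lemma 6(1) applies to $P$, so $|P|_T\lesssim\sqrt\varepsilon$ and $|\langle y,P\rangle|\lesssim B/\sqrt\varepsilon$. The identity
$$a_{2j}\langle y,P\rangle=\mathbb E_{p_i}[yP]=\bar y_i\,\mathbb E_{p_i}P^2+\mathbb E_{p_i}[(y-\bar y_i)P]$$
then gives $|\bar y_i|\lesssim B/\sqrt\varepsilon$.

Next let $\chi_i=\sum_{u_j<0}P_j$, again for component $i$. Then $\|\chi_i\|_{\mathcal H}\lesssim1$. By (5) and the same decay bound, $\mathbb E_{p_{i'}}(\chi_i-\mathbf 1\{i=i'\})^2\lesssim\varepsilon$. Hence $y^\circ=y-\sum_i\bar y_i\chi_i$ satisfies $\langle y^\circ,Ty^\circ\rangle\lesssim B^2$. Finally,
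$$\begin{aligned}\|y\|_{\mathcal H}^2&=|T^{1/2}y|_{T*}^2+\varepsilon|y|_{T*}^2\\&\le\frac2\varepsilon\langle y^\circ,Ty^\circ\rangle+2\Big\|\sum_i\bar y_i\chi_i\Big\|_{\mathcal H}^2+\frac{B^2}\varepsilon\lesssim\frac{B^2}\varepsilon.\qquad∎\end{aligned}$$

## E Weights of the fitted mixture

*Proof of Proposition 1.* By Lemma 7 we may replace $\hat f$ by $f^*$ in the density. Let $\ell_i$ and $h_i$ be the cutoff and height of component $i$. Take $C_*$ large and apply Lemma 6 to three regions.

- On $B(\mu_i,c_*\sqrt L)$, we have $e^{f^*}=(1+o(1))Z_ip_i$, where $Z_i=e^{h_i+c_{\Sigma_i}}\det(2\pi\Sigma_i)^{1/2}$.
- The surrounding annulus, out to radius $C_*\sqrt L$, contributes $O(L^{D/2}e^{h_i-cL})=o(Z_i)$ to the integral of $e^{f^*}$.
- On the rest of $\Omega$, $f^*=o(1)$. This region contributes $O(\varepsilon^{-1/3})=o(Z_i)$, because $\gamma_i>1/3$.

The total variation claim therefore holds with $w_i\propto Z_i$. Lemma 5 and (8) give the weight ratios.

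The score of $p_0$ is the posterior average of the component scores. By Jensen's inequality, (10) and Lemma 6(1),
$$\mathbb E_{p_0}\|\nabla f^*-\nabla\log p_0\|^2\le\sum_i\pi_i\mathbb E_{p_i}\|\nabla f^*-\nabla\log p_i\|^2\lesssim\varepsilon.$$
Lemma 7 transfers this bound to $\hat f$. ∎

*Proof of Proposition 2.* The two components share the function $h$. Thus $\log(w_i/w_{i'})=h(\ell_i)-h(\ell_{i'})$, and (8) gives $\ell_i-\ell_{i'}=\log(\pi_i/\pi_{i'})+o(1)$. Part (b) follows from Lemma 5(b).

For (a), the set of $\omega$ with $h(\ell+\omega)-h(\ell)\to\gamma\omega$ is an additive group. By Lemma 5(a), it is closed and contains every $\theta_d$. If some ratio $\theta_d/\theta_{d'}$ is irrational, the group is $\mathbb R$. The Lipschitz bound absorbs the $o(1)$ in $\ell_i-\ell_{i'}$. ∎

*Proof of Proposition 3.* With probability tending to one, every sample lies in the cell of its own component. The objective then splits over cells, as in Proposition 4 of Wenliang et al. (2019).

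Condition on the component labels, and let cell $i$ hold $N_i$ samples and $M_i$ inducing points. After rescaling by $\sigma_i$, its fit is a one-component estimator with parameter
$$\varepsilon\sigma_i^2\frac N{N_i}\quad\text{(full)},\qquad\qquad\varepsilon\sigma_i\sqrt{\frac{MN}{M_iN_i}}\quad\text{(lite)}.$$
In both cases this is $(1+o_P(1))\,\varepsilon\sigma_i^{2\nu}/\pi_i$. By (8),
$$\ell_i=L+\nu\log L+\log(\pi_is_i^{-2\nu})+\mathrm{const}+o_P(1).$$
By the proof of Proposition 1 with $I=1$, the normalized fit on this cell converges to $p_i$. Its unnormalized mass is $(1+o_P(1))\,s_i^De^{h(\ell_i)}$ times a constant common to all cells. Lemma 5(b) gives the stated weights. ∎
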